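\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PA}{\mathcal{P}(A)}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}

\title{Closedness of convex sets under generic polynomial mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all finite sets of monomials $A_1,\dots,A_m$ in $n$ variables with the following property: for every closed convex set $X\subset\R^n,$ almost every polynomial mapping whose $i$th component is a combination of the monomials in $A_i$ sends $X$ onto a closed set. The criterion involves only the faces of the Newton polyhedra, and it holds when these are all convenient. When it holds, every mapping outside a set of positive Hausdorff codimension is proper on $X$ or sends $X$ onto $\R^m.$ In the space of all mappings with prescribed degree bounds, closedness is moreover stable outside a $\sigma$-porous set; degree one is a theorem of Dinh and Ph\d{a}m. In contrast, for suitable convenient polyhedra and a suitable $X,$ the image is closed for almost every mapping but non-closed for a residual set of mappings. We also construct a polynomial image of a closed convex set which no linear perturbation of the mapping makes closed.
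\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

This paper deals with the closedness of $F(X),$ where $X\subset\R^n$ is a closed convex set and $F\colon\R^n\to\R^m$ is a polynomial mapping. The question arises whenever a polynomial is minimized over a convex region under polynomial constraints, because attainment of the optimal value is a closedness property of the joint image of the data. For the linear theory, see \cite{AT,Pataki}.

Already for linear $F,$ only generic statements can be expected. Borwein and Moors \cite{BM1,BM2} proved that if $X$ is a closed convex cone, then the interior of the set of linear mappings with closed image has a $\sigma$-porous complement. Dinh and Ph\d{a}m \cite{DP} obtained the same conclusion for all closed convex sets. For nonlinear mappings, the closest results assume that $X$ is semi-algebraic. Dinh, Jelonek and Ph\d{a}m \cite{DJP} showed that if $X$ is closed and semi-algebraic and $G$ is continuous and semi-algebraic, then $(G+T)(X)$ is closed for all $T$ in an open dense set of linear mappings. Newton polyhedra were used in \cite{DHP} to prove the existence of solutions of convenient nondegenerate polynomial programs, and in \cite{ElH} to study the points missed by polynomial mappings of $\mathbb{C}^2.$ These results do not reach polynomial images of general convex sets: if one linearizes $F$ by taking its monomials as new coordinates, then $X$ is replaced by a set which need be neither convex nor semi-algebraic.

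Our purpose is to decide, for every choice of monomials, whether almost all mappings built from them preserve the closedness of any given closed convex set. Let $A=(A_1,\dots,A_m),$ where the $A_i$ are nonempty finite subsets of $\mathbb{Z}_{\geqslant0}^n\setminus\{0\},$ and let
$$\PA:=\Big\{F=(f_1,\dots,f_m)\ :\ f_i(x)=\sum_{\alpha\in A_i}c_{i\alpha}x^\alpha,\ c_{i\alpha}\in\R\Big\}.$$
Constant terms are left out because they only translate the image. The coefficients identify $\PA$ with $\R^N,$ where $N:=\sum_i\#A_i.$ For $w\in\R^n$ put
$$h_i(w):=\max_{\alpha\in A_i}\langle w,\alpha\rangle,\qquad A_i^w:=\{\alpha\in A_i:\langle w,\alpha\rangle=h_i(w)\},$$
and $I(w):=\{i:h_i(w)>0\}.$ Consider the following condition, in which $\dim$ is the dimension of the affine hull.

\begin{itemize}
\item[(N)] For every $w\in\R^n$ with at least one positive coordinate, either $I(w)=\{1,\dots,m\},$ or there is a nonempty set $J\subset I(w)$ such that $\dim\sum_{i\in J}A_i^w<\#J.$
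\end{itemize}

Here is our main result.

\begin{theorem}\label{Main}
Put $\theta:=1/(2m+6).$ The following statements are equivalent.
\begin{enumerate}[{\rm (a)}]
\item $A$ satisfies {\rm (N)}.
\item For every closed convex set $X\subset\R^n,$ the set
$$\{F\in\PA\ :\ F|_X\text{ is not proper and }F(X)\ne\R^m\}$$
has Hausdorff dimension at most $N-\theta.$
\item For every closed convex set $X\subset\R^n,$ the image $F(X)$ is closed for almost every $F\in\PA.$
\item For every closed convex semi-algebraic set $X\subset\R^n,$ the image $F(X)$ is closed for a dense set of $F\in\PA.$
\end{enumerate}
\end{theorem}

Recall that $A_i$ is {\em convenient} if it contains a positive multiple of each coordinate vector $e_j.$ If all the $A_i$ are convenient, then the first alternative in (N) always holds. If $A_1=\dots=A_m,$ convenience is also necessary: when no multiple of $e_1$ occurs, say, we have $I(1,-t,\dots,-t)=\emptyset$ for large $t.$ The second alternative in (N) allows slack variables, and so yields a Frank--Wolfe type theorem over arbitrary convex sets, valid for all right-hand sides at once.

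\begin{corollary}\label{FW}
Let $X\subset\R^n$ be closed and convex, and let $A_1,\dots,A_m$ be convenient. Then almost every $F\in\PA$ has the following property. For all $1\leqslant r\leqslant m$ and all $b_2,\dots,b_m\in\R,$ the infimum
$$\inf\{f_1(x)\ :\ x\in X,\ f_i(x)\leqslant b_i\ (2\leqslant i\leqslant r),\ f_i(x)=b_i\ (r<i\leqslant m)\}$$
is attained whenever it is finite.
\end{corollary}

The linear theorem of \cite{DP} also asserts stability. This part extends to the space of all mappings with prescribed degree bounds, and slightly further.

\begin{theorem}\label{Stable}
Assume that each $A_i$ contains $d_ie_1,\dots,d_ie_n,$ where $d_i$ is the largest degree occurring in $A_i.$ Then for every closed convex set $X\subset\R^n,$ the set
$$\PA\setminus\mathrm{int}(\{F\in\PA\ :\ F(X)\text{ is closed}\})$$
is $\sigma$-porous.
\end{theorem}

For general convenient supports, however, measure and category can give opposite answers. Moreover, the natural common generalization of \cite{DP} and \cite{DJP} is false.

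\begin{theorem}\label{Examples}
\begin{enumerate}[{\rm (i)}]
\item There are convenient sets $A_1=A_2=A_3\subset\mathbb{Z}_{\geqslant0}^5$ and a closed convex set $X\subset\R^5$ such that almost every $F\in\PA$ is proper on $X,$ whereas $F(X)$ is dense in $\R^3$ and not closed for all $F$ in a residual subset of $\PA.$
\item There are a polynomial mapping $G\colon\R^4\to\R^2$ and a closed convex set $X\subset\R^4$ such that $(G+T)(X)$ is dense in $\R^2$ and not closed for every linear mapping $T\colon\R^4\to\R^2.$
\end{enumerate}
\end{theorem}

We do not claim that $\theta$ is optimal, and we do not characterize the supports for which stability holds.

Theorem~\ref{Main} is proved in three steps. We first bound the measure of the set of unstable values of a smooth mapping on a convex subset of a cube, uniformly in the subset. We then cut $X$ into dyadic boxes, apply this bound on each box, and conclude by a Borel--Cantelli argument. Lastly, when (N) fails, we choose the signs of the coefficients so that a geometric program with an unattained infimum appears.

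Section~\ref{Prelim} collects the tools taken from the literature, and Section~\ref{Values} treats stable values. Theorem~\ref{Main} and Corollary~\ref{FW} are proved in Section~\ref{Proof}, and Theorems~\ref{Stable} and~\ref{Examples} in Section~\ref{Last}.

\section{Preliminaries}\label{Prelim}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|,$ the maximum norm is $\|\cdot\|_\infty,$ and $\B_r$ is the closed Euclidean ball of radius $r$ about the origin. For a set $Z$ in a Euclidean space, $Z^\varepsilon$ is its open $\varepsilon$-neighborhood, $\vol Z$ is its Lebesgue outer measure, and $\cone Z$ is the set of nonnegative combinations of its elements, with $\cone\emptyset=\{0\}.$ The degree of an exponent $\alpha$ is $|\alpha|:=\alpha_1+\dots+\alpha_n.$ The letter $K$ denotes positive constants which may change from line to line.

For a linear mapping $P\colon\R^n\to\R^m,$ let $\nu(P)$ be the largest $\eta\geqslant0$ with $P(\B_1)\supset\B_\eta.$ If $\nu(P)>0,$ then $P$ has a linear right inverse of norm $1/\nu(P).$

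A continuous mapping $F$ is {\em proper} on a closed set $X$ if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$ in $X.$ In this case $F(X)$ is closed. If $X$ is nonempty, closed and convex, its asymptotic cone $C_\infty X:=\{v:X+\R_{\geqslant0}v\subset X\}$ is closed and convex, and it contains every limit of $x^k/\|x^k\|_\infty$ with $x^k\in X$ and $\|x^k\|\to\infty$; see \cite[Section~2.1]{AT}.

\subsection{Small sets}
As in \cite{BM2,DP}, a set $Z\subset\R^N$ is {\em porous} if for each $z\in Z$ there is $c>0$ such that, for all small $r>0,$ the ball of radius $r$ about $z$ contains a ball of radius $cr$ missing $Z.$ Countable unions of porous sets are {\em $\sigma$-porous}. A semi-algebraic set of measure zero is a finite union of $C^1$-manifolds of positive codimension \cite{BCR}, so it is $\sigma$-porous by \cite[Lemma~2.3(i)]{DP}.

We will use a standard form of the Borel--Cantelli lemma.

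\begin{lemma}\label{BC}
Let $\delta>0$ and $\varepsilon_k:=2^{-\delta k/2}.$ Suppose that the sets $Z_k\subset\R^N$ satisfy $\vol Z_k^{\varepsilon_k}\leqslant Kk^n\varepsilon_k^\theta$ for large $k.$ Then the set of points lying in infinitely many $Z_k$ has Hausdorff dimension at most $N-\theta.$
\end{lemma}

\begin{proof}
A maximal $2\varepsilon_k$-separated subset of $Z_k$ has at most $Kk^n\varepsilon_k^{\theta-N}$ points, and the balls of radius $2\varepsilon_k$ about them cover $Z_k.$ For $s>N-\theta,$ the series $\sum_kk^n\varepsilon_k^{\theta-N+s}$ converges. Hence the set in question has zero $s$-dimensional Hausdorff measure.
\end{proof}

\subsection{Two known theorems}
The first is a special case of Yomdin's quantitative Sard theorem \cite{Yomdin}; see also \cite[Chapter~9]{YC}. For mappings with bounded derivatives up to order $r,$ that theorem bounds the covering number below by $K\eta^{1-m-n/r}.$ When $n<m,$ the bound already follows from Lipschitz continuity.

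\begin{lemma}\label{Sard}
Let $g\colon\R^n\to\R^m$ be smooth, with $\|D^jg\|\leqslant L$ on $\B_n$ for $0\leqslant j\leqslant2n+1,$ and let $0<\eta\leqslant1.$ Then the set
$$\{g(\xi)\ :\ \xi\in\B_n,\ \nu(Dg(\xi))\leqslant\eta\}$$
can be covered by at most $K\eta^{1/2-m}$ balls of radius $\eta,$ where $K$ depends only on $n,m$ and $L.$
\end{lemma}

The second is Rado's theorem on independent transversals \cite{Rado}.

\begin{lemma}\label{Rado}
Let $(H_i)_{i\in I}$ be finitely many linear subspaces of $\R^n$ such that $\dim\sum_{i\in J}H_i\geqslant\#J$ for all $J\subset I.$ Then there are linearly independent vectors $b_i\in H_i,$ $i\in I.$
\end{lemma}

\section{Stable values on convex sets}\label{Values}

The next definition is a quantitative version of the notion of stable value from dimension theory \cite{HW}.

\begin{definition}
Let $C\subset\R^n$ be nonempty and compact, let $g\colon C\to\R^m$ be continuous, and let $\varepsilon>0.$ A point $z$ is an {\em $\varepsilon$-stable value} of $g$ on $C$ if $z\in h(C)$ for every continuous $h\colon C\to\R^m$ with $\sup_C\|h-g\|\leqslant\varepsilon.$ We put
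$$U_\varepsilon(g,C):=\{z\ :\ \dist(z,g(C))\leqslant\varepsilon\text{ and $z$ is not an $\varepsilon$-stable value}\}.$$
\end{definition}

The triangle inequality gives
\begin{equation}\label{Mono}
U_\varepsilon(g,C)\subset U_{\varepsilon+\varepsilon'}(g',C)\quad\text{whenever}\quad\sup_C\|g-g'\|\leqslant\varepsilon'.
\end{equation}

Our convex sets may be arbitrarily thin, so we begin by normalizing them.

\begin{lemma}\label{John}
Let $C\subset\R^n$ be nonempty, compact and convex. There are an affine mapping $\varphi\colon\R^n\to\aff C$ with $\|D\varphi\|\leqslant\operatorname{diam}C,$ and a compact convex set $C'$ with $\B_1\subset C'\subset\B_n,$ such that $\varphi(C')=C.$ For continuous $g\colon C\to\R^m,$ every $\varepsilon$-stable value of $g\circ\varphi$ on $C'$ is an $\varepsilon$-stable value of $g$ on $C.$ In particular, $U_\varepsilon(g,C)\subset U_\varepsilon(g\circ\varphi,C').$
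\end{lemma}

\begin{proof}
John's theorem \cite{John}, applied in $\aff C,$ gives an affine mapping $\varphi$ with $\varphi(\B_1)\subset C\subset\varphi(\B_n).$ Take $C':=\B_n\cap\varphi^{-1}(C).$ If $h$ is $\varepsilon$-close to $g$ on $C,$ then $h\circ\varphi$ is $\varepsilon$-close to $g\circ\varphi$ on $C'$ and has the same image as $h.$
\end{proof}

The following lemma is a quantitative form of the stability of regular constraint systems; compare Robinson \cite{Robinson}.

\begin{lemma}\label{Cone}
Let $C$ be a compact convex set with $\B_1\subset C\subset\B_n\subset\R^n,$ and let $g\colon\R^n\to\R^m$ be smooth, with $\|D^2g\|\leqslant L$ on $C.$ Let $\xi\in C$ and $P:=Dg(\xi),$ and assume that $\nu(P)\geqslant\eta>0.$ If $0<t\leqslant1$ and
$$\|z-g(\xi)+tP\xi\|+\varepsilon+2n^2Lt^2\leqslant t\eta,$$
then $z$ is an $\varepsilon$-stable value of $g$ on $C.$
\end{lemma}

\begin{proof}
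Let $S$ be a right inverse of $P$ with $\|S\|\leqslant1/\eta.$ For $y\in\B_{t\eta},$ the point $\zeta(y):=(1-t)\xi+Sy$ lies in $(1-t)C+t\B_1\subset C,$ and $\|\zeta(y)-\xi\|\leqslant2nt.$ Let $h$ be continuous and $\varepsilon$-close to $g$ on $C.$ By Taylor's formula,
$$h(\zeta(y))=g(\xi)-tP\xi+y+r(y),\qquad\|r(y)\|\leqslant\varepsilon+2n^2Lt^2,$$
where $r$ is continuous. The mapping $y\mapsto z-g(\xi)+tP\xi-r(y)$ sends $\B_{t\eta}$ into itself. By Brouwer's theorem it has a fixed point $y,$ and then $h(\zeta(y))=z.$
\end{proof}

We come to the key estimate. Its constant does not depend on the convex set.

\begin{lemma}\label{Key}
Let $C\subset[0,1]^n$ be nonempty, compact and convex, and let $g\colon\R^n\to\R^m$ be smooth, with $\|D^jg\|\leqslant L$ on $\R^n$ for $0\leqslant j\leqslant2n+1.$ Then
$$\vol U_\varepsilon(g,C)\leqslant K\varepsilon^\theta\quad\text{for}\quad0<\varepsilon\leqslant1,$$
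where $K$ depends only on $n,m$ and $L.$
\end{lemma}

\begin{proof}
By Lemma~\ref{John}, after enlarging $L$ we may assume instead that $\B_1\subset C\subset\B_n$ and $L\geqslant1.$ Put $U:=U_\varepsilon(g,C)$ and $\eta:=\varepsilon^{1/(m+3)}\geqslant\varepsilon.$ For every $z\in U$ choose $\xi_z\in C$ with $\|z-g(\xi_z)\|\leqslant\varepsilon.$

By Lemma~\ref{Sard}, the points $z\in U$ with $\nu(Dg(\xi_z))\leqslant\eta$ are covered by $K\eta^{1/2-m}$ balls of radius $2\eta.$ They form a set of measure at most $K\eta^{1/2}.$

For the other points put $v_z:=-Dg(\xi_z)\xi_z\in\B_{nL}.$ Divide them into at most $K\eta^{-m}$ classes so that within each class the vectors $v_z$ lie at distance at most $\eta/4$ from one vector of $\B_{nL}.$ Fix a class $V$ and its vector $v,$ and set
$$\tau:=\frac{8\varepsilon}{\eta},\qquad\tau':=\frac{\eta}{8n^2L}.$$
If $z\in V,$ $\tau\leqslant t\leqslant\tau'$ and $\|z'-z-tv\|\leqslant2\varepsilon,$ then
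$$\|z'-g(\xi_z)-tv_z\|+\varepsilon+2n^2Lt^2\leqslant4\varepsilon+\frac{t\eta}{4}+\frac{t\eta}{4}\leqslant t\eta.$$
By Lemma~\ref{Cone}, $z'$ is $\varepsilon$-stable, so $z'\notin V.$ It follows that the open sets $V^\varepsilon+j\tau v,$ for integers $0\leqslant j\leqslant\tau'/\tau,$ are pairwise disjoint. There are at least $\tau'/\tau$ of them, and they lie in a ball whose radius depends only on $n$ and $L.$ Hence $\vol V\leqslant K\tau/\tau'\leqslant K\varepsilon\eta^{-2}.$ Altogether,
$$\vol U\leqslant K\eta^{1/2}+K\varepsilon\eta^{-m-2}\leqslant K\eta^{1/2}=K\varepsilon^\theta.\qedhere$$
\end{proof}

\section{Proof of the main result}\label{Proof}

The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) of Theorem~\ref{Main} are immediate. We prove the remaining two.

\subsection{Sufficiency of condition (N)}

\begin{proof}[Proof of {\rm (a)$\Rightarrow$(b)}]
Let $d$ be the largest degree occurring in $A.$ Fix $\rho\geqslant1.$ It suffices to bound the dimension of the part of the exceptional set lying in $\B_\rho\subset\PA.$ The constants $K$ below depend only on $A$ and $\rho.$

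\subsubsection*{Step 1: a uniform version of {\rm (N)}}
Let $W:=\{w\in[-d,1]^n:\max_jw_j=1\}.$ There is $\delta>0$ such that each $w\in W$ is of at least one of the following types.
\begin{enumerate}[(I)]
\item $h_i(w)\geqslant\delta$ for all $i.$ In this case we put $J:=\{1,\dots,m\}.$
\item There are a nonempty set $J$ of indices and nonempty sets $E_i\subset A_i,$ $i\in J,$ such that $\dim\sum_{i\in J}E_i<\#J$ and, for $i\in J,$
$$\langle w,\alpha\rangle\geqslant\delta\ \ (\alpha\in E_i),\qquad\langle w,\alpha\rangle\leqslant h_i(w)-\delta\ \ (\alpha\in A_i\setminus E_i).$$
\end{enumerate}
Indeed, by (N) and continuity, each $w^0\in W$ has a neighborhood on which (I), or (II) with $E_i=A_i^{w^0},$ holds for some $\delta>0.$ Now use the compactness of $W.$ For each $w$ we fix one type and the corresponding data.

\subsubsection*{Step 2: dyadic boxes}
A {\em box of level} $k\geqslant1$ is specified by signs $\sigma\in\{\pm1\}^n$ and a vector $w\in W\cap k^{-1}\mathbb{Z}^n.$ It is the set $Q$ of points
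$$x(u):=(\sigma_j2^{kw_j}u_j)_{j=1}^n,\qquad u\in D:=D_1\times\dots\times D_n,$$
where $D_j:=[1/2,1]$ if $w_j>-d$ and $D_j:=[0,1]$ if $w_j=-d.$ There are at most $Kk^n$ boxes of level $k,$ and they cover $\{2^{k-1}<\|x\|_\infty\leqslant2^k\}.$ The type of a box is that of its vector $w.$

If $|\alpha|\leqslant d$ and $\langle w,\alpha\rangle>0,$ then $\alpha_j=0$ whenever $w_j=-d.$ For such $\alpha$ we therefore have $u^\alpha\geqslant2^{-d}$ on $D.$

Fix a box $Q$ meeting $X.$ The set $C:=\{u\in D:x(u)\in X\}$ is compact and convex. For $i\in J$ choose a vertex $\alpha^i$ of the convex hull of $A_i^w.$ Then
\begin{equation}\label{Large}
|x^{\alpha^i}|\geqslant2^{\delta k-d}\quad\text{for }x\in Q,\ i\in J.
\end{equation}
For $F\in\PA$ define $G_F\colon D\to\R^J$ by
$$(G_F)_i(u):=\frac{f_i(x(u))}{x(u)^{\alpha^i}}=c_{i\alpha^i}+\sum_{\alpha\in A_i\setminus\{\alpha^i\}}\pm c_{i\alpha}\,2^{-k(h_i(w)-\langle w,\alpha\rangle)}u^{\alpha-\alpha^i}.$$
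The powers of $2$ here are at most $1.$ Negative exponents occur only for variables with $u_j\geqslant1/2,$ so each function $u^{\alpha-\alpha^i}$ extends from $D$ to a smooth function with compact support in $\R^n.$ Only finitely many pairs $(D,\alpha-\alpha^i)$ occur. Thus $G_F$ has a smooth extension, linear in $F,$ whose derivatives of orders $0,\dots,2n+1$ are bounded by $K\|F\|.$

\subsubsection*{Step 3: the exceptional mappings of a box}
Let $\varepsilon_k:=2^{-\delta k/2},$ and put
$$Z_Q:=\begin{cases}\{F\in\B_\rho\ :\ 0\in U_{\varepsilon_k}(G_F,C)\}&\text{if $Q$ is of type (I)},\\ \{F\in\B_\rho\ :\ \min_C\|G_F\|\leqslant\varepsilon_k\}&\text{if $Q$ is of type (II)}.\end{cases}$$
We claim that for large $k,$
\begin{equation}\label{Box}
\vol Z_Q^{\varepsilon_k}\leqslant K\varepsilon_k^\theta.
\end{equation}
The set $Z_Q^{\varepsilon_k}$ is open and lies in $\B_{\rho+1}.$ By Fubini's theorem, it is enough to bound by $K\varepsilon_k^\theta$ the measure of each slice obtained by fixing all coefficients except $c:=(c_{i\alpha^i})_{i\in J}.$ On such a slice, $G_F=c+g$ with $g$ fixed.

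In type (I), it follows from \eqref{Mono} that $F\in Z_Q^{\varepsilon_k}$ implies $-c\in U_{K\varepsilon_k}(g,C).$ Lemma~\ref{Key} gives the required bound.

In type (II), we have $\alpha^i\in E_i.$ Let $g^0$ be obtained from $g$ by deleting, in the $i$th component, the terms with $\alpha\notin E_i.$ These terms are bounded by $K2^{-\delta k}.$ Hence $F\in Z_Q^{\varepsilon_k}$ implies $\dist(-c,g^0(D))\leqslant K\varepsilon_k.$ The mapping $g^0$ involves only variables with $u_j\in[1/2,1].$ Setting the other variables equal to $1,$ we can write its monomials as $\exp\langle\alpha-\alpha^i,\log u\rangle.$ They depend only on the orthogonal projection of $\log u$ onto
$$H:=\spn\{\alpha-\alpha^i:\alpha\in E_i,\ i\in J\},$$
and $\dim H<\#J.$ So $g^0(D)$ is a $K$-Lipschitz image of a subset of $H\cap\B_K,$ and its $K\varepsilon_k$-neighborhood in $\R^J$ has measure $O(\varepsilon_k).$ This proves \eqref{Box}.

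\subsubsection*{Step 4: conclusion}
Let $Z_k$ be the union of the sets $Z_Q$ over the boxes of level $k$ meeting $X.$ By \eqref{Box} and Lemma~\ref{BC}, all $F\in\B_\rho$ outside a set of dimension at most $N-\theta$ lie in only finitely many $Z_k.$ Take such an $F,$ suppose that it is not proper on $X,$ and let $y\in\R^m.$

There are $R>0$ and boxes $Q$ of arbitrarily large level $k$ containing a point $x\in X$ with $\|F(x)\|\leqslant R.$ Choose one with
$$F\notin Z_k\quad\text{and}\quad2^{d-\delta k}\max\{R,\|y\|\}\leqslant\varepsilon_k.$$
By \eqref{Large}, $\min_C\|G_F\|\leqslant\varepsilon_k.$ Since $F\notin Z_Q,$ the box is of type (I) and $0$ is an $\varepsilon_k$-stable value of $G_F$ on $C.$ By \eqref{Large} again, the mapping with components $(f_i(x(u))-y_i)/x(u)^{\alpha^i}$ is $\varepsilon_k$-close to $G_F$ on $C.$ It therefore has a zero in $C,$ which means that $y\in F(X).$ Thus $F(X)=\R^m.$
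\end{proof}

\begin{remark}
The exponents $\alpha^i$ are vertices of the convex hull of $A_i\cup\{0\}.$ Hence the proof works unchanged when the coefficients at all non-vertex points are fixed arbitrarily, with $N$ replaced by the number of remaining coefficients. For example, if $X$ is closed and convex and $G$ is any polynomial mapping of degree at most $d,$ where $d\geqslant1,$ then $x\mapsto G(x)+T(x_1^d,\dots,x_n^d)$ sends $X$ onto a closed set for almost every linear $T.$ This should be compared with Theorem~\ref{Examples}(ii).
\end{remark}

\subsection{Necessity of condition (N)}

Suppose that (N) fails at $w.$ We may assume that $w_1>0.$ Put $I:=I(w)$ and $H_i:=\spn(A_i^w-A_i^w).$ Then $\dim\sum_{i\in J}H_i\geqslant\#J$ for all $J\subset I,$ and there is an index $\ell\notin I.$ Let
$$\Gamma:=\{\gamma\in A_\ell:\langle w,\gamma\rangle=0\}.$$
The sets $I$ and $\Gamma$ may be empty. The next lemma will provide positive Lagrange multipliers for an open set of coefficients.

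\begin{lemma}\label{Signs}
There are sets $M\subset\Gamma$ and $J\subset I,$ points $\alpha^i\in A_i^w,$ and vectors
$$a=\sum_{\gamma\in\Gamma}c^0_{\ell\gamma}\gamma,\qquad b_i=\sum_{\alpha\in A_i^w\setminus\{\alpha^i\}}c^0_{i\alpha}(\alpha-\alpha^i)\quad(i\in I),$$
with all the coefficients $c^0$ positive, such that:
\begin{enumerate}[{\rm (i)}]
\item the elements of $M$ and the vectors $b_i,$ $i\in I,$ are linearly independent;
\item the space $S:=\spn(M\cup\{b_i:i\in J\})$ contains $\Gamma$ and all $H_i,$ $i\in J$;
\item $a+\sum_{i\in J}\mu_ib_i=\sum_{\gamma\in M}\lambda_\gamma\gamma$ for some positive numbers $\mu_i$ and $\lambda_\gamma.$
\end{enumerate}
\end{lemma}

\begin{proof}
For $M\subset\Gamma,$ call a family $(b_i)\in\prod_{i\in I}H_i$ {\em $M$-free} if it satisfies (i). By Lemma~\ref{Rado}, an $\emptyset$-free family exists. Fix a maximal $M$ for which an $M$-free family exists. By maximality,
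\begin{equation}\label{Max}
\Gamma\subset\spn(M\cup\{b_i:i\in I\})\quad\text{for every $M$-free family.}
\end{equation}

Call $J\subset I$ {\em admissible} if (iii) holds for some $a\in\cone\Gamma$ and some $M$-free family such that, for each $i\in J,$ we have $b_i\in\cone(A_i^w-\alpha^i)$ with $\alpha^i\in A_i^w.$ The empty set is admissible, with $a=\sum_{\gamma\in M}\gamma.$ Fix a maximal admissible $J$ together with such data. Since $H_i$ is spanned by differences of points of $A_i^w,$ we can replace the vectors $b_i,$ $i\in I\setminus J,$ one at a time by such differences $\widetilde\alpha^i-\alpha^i,$ keeping the family $M$-free. Define $S$ as in (ii), and let $Y:=\spn(M\cup\{b_i:i\in I\}).$

We first show that $H_i\subset Y$ for $i\in J.$ Otherwise, replace $b_i$ by a vector of $H_i\setminus Y.$ The new family is $M$-free. As $\mu_i\ne0,$ the span of $M$ and the new family does not contain $a.$ This contradicts \eqref{Max}.

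Suppose that (ii) fails. Then some vector $e,$ belonging either to $\Gamma$ or to $A_i^w-\alpha^i$ for an $i\in J,$ lies in $Y\setminus S.$ For small $t>0,$ add $te$ to $a$ in the first case and to $b_i$ in the second, and denote the new data by $a'$ and $(b_j').$ The set $M$ and the vectors $b_j'$ still form a basis of $Y,$ so
$$a'+\sum_{j\in I}\mu_j'b_j'=\sum_{\gamma\in M}\lambda_\gamma'\gamma.$$
By continuity, $\lambda'_\gamma>0$ for $\gamma\in M$ and $\mu_j'>0$ for $j\in J.$ Some $\mu_j'$ with $j\notin J$ is nonzero, since otherwise this relation would give $e\in S.$ Whenever $\mu_j'<0,$ interchange $\alpha^j$ and $\widetilde\alpha^j,$ which changes the sign of $b_j'.$ We conclude that $\{j:\mu_j'\ne0\}$ is admissible, contrary to the maximality of $J.$ Thus (ii) holds.

Finally, increase all the coefficients of $a$ and of the $b_i$ slightly, so that they become positive. Property (i) persists. By (ii), the vectors $a$ and $b_i,$ $i\in J,$ stay in $S,$ so $M$ and these $b_i$ still form a basis of $S.$ Hence (ii) and (iii) persist as well.
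\end{proof}

In the next proof we use the basic device of geometric programming \cite{DPZ}: a sum of monomials with positive coefficients is convex in logarithmic coordinates.

\begin{proof}[Proof of {\rm (d)$\Rightarrow$(a)}]
Assume that (N) fails, and take the data of Lemma~\ref{Signs}. Choose a vector $\beta$ of positive integers with $\langle w,\beta\rangle>0,$ and let
$$X:=\Big\{x\in\R_{>0}^n\ :\ x^\beta\geqslant1,\ (x^\gamma)^{1/|\gamma|}\geqslant1+\frac1{x_1}\ \text{ for all }\gamma\in M\Big\}.$$
This set is semi-algebraic. It is convex because weighted geometric means are concave. It is closed in $\R^n$ because a nonnegative point with $x^\beta\geqslant1$ is positive.

Let $F^0\in\PA$ have the coefficients $c^0$ of Lemma~\ref{Signs}, the coefficients
$$c^0_{i\alpha^i}:=-\sum_{\alpha\in A_i^w\setminus\{\alpha^i\}}c^0_{i\alpha}\qquad(i\in I),$$
and all other coefficients equal to $1.$ We show that $F(X)$ is not closed for any $F$ near $F^0.$ The coefficients of such an $F$ have the same signs as those of $F^0,$ so the functions
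$$p_i(z):=\sum_{\alpha\in A_i^w}c_{i\alpha}e^{\langle\alpha-\alpha^i,z\rangle}\quad(i\in I),\qquad q(z):=\sum_{\gamma\in\Gamma}c_{\ell\gamma}e^{\langle\gamma,z\rangle}$$
are convex on $\R^n.$ Consider the system
\begin{equation}\label{System}
p_i(z)=0\quad(i\in I),\qquad\langle\gamma,z\rangle=0\quad(\gamma\in M).
\end{equation}
For $F=F^0$ we have $p_i(0)=0,$ $\nabla p_i(0)=b_i$ and $\nabla q(0)=a.$ By (i) and the implicit function theorem, for $F$ near $F^0$ the system has a solution $z_F$ near $0$ at which its derivative is surjective. By (ii), the vectors $\nabla q(z_F)$ and $\nabla p_i(z_F),$ $i\in J,$ lie in $S,$ and the latter form a basis of $S$ together with $M.$ By (iii) and continuity, there are positive numbers $\mu_i,\lambda_\gamma,$ now depending on $F,$ such that the convex function
$$q+\sum_{i\in J}\mu_ip_i-\sum_{\gamma\in M}\lambda_\gamma\langle\gamma,\cdot\rangle$$
has zero gradient at $z_F.$ Consequently,
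\begin{equation}\label{Lagrange}
q(z)\geqslant q(z_F)-\sum_{i\in J}\mu_ip_i(z)+\sum_{\gamma\in M}\lambda_\gamma\langle\gamma,z\rangle\quad\text{for all }z\in\R^n.
\end{equation}

We claim that
\begin{equation}\label{Strict}
x\in X\ \text{ and }\ f_i(x)=-1\text{ for all }i\in I\quad\Longrightarrow\quad f_\ell(x)>q(z_F).
\end{equation}
Write $x=\exp z$ coordinatewise. The coefficients of $f_i$ outside $A_i^w$ are positive, so $p_i(z)\leqslant f_i(x)/x^{\alpha^i}<0$ for $i\in I.$ Also $\langle\gamma,z\rangle>0$ for $\gamma\in M,$ and $f_\ell(x)\geqslant q(z).$ If $J$ or $M$ is nonempty, \eqref{Strict} follows from \eqref{Lagrange}. If both are empty, then $\Gamma=\emptyset$ by (ii), and $f_\ell(x)>0=q(z_F).$

Now substitute $x=\exp(sw+z)$ and let $s\to+\infty.$ For $i\in I$ we have $h_i(w)>0,$ so $(f_i(x)+1)/x^{\alpha^i}$ converges to $p_i(z),$ locally uniformly in $z$ and together with its derivatives. Since $z_F$ is a regular solution of \eqref{System}, for large $s$ there are points $z^s\to z_F$ such that $x^s:=\exp(sw+z^s)$ satisfies
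$$f_i(x^s)=-1\quad(i\in I),\qquad\langle\gamma,z^s\rangle=1/s\quad(\gamma\in M).$$
We have $(x^s)^\beta\to\infty$ and $(x^s)^\gamma=e^{1/s}$ for $\gamma\in M,$ while $1/x_1^s=O(e^{-sw_1}).$ Thus $x^s\in X$ for large $s.$ For $i\notin I$ the values $f_i(x^s)$ converge, because $h_i(w)\leqslant0$; in particular $f_\ell(x^s)\to q(z_F).$ So $F(x^s)$ converges, and by \eqref{Strict} its limit is not in $F(X).$ Hence (d) fails, and Theorem~\ref{Main} is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{FW}]
Fix $r,$ introduce variables $s_1,\dots,s_r,$ and add a term $c_is_i$ to $f_i$ for $i\leqslant r.$ The new supports satisfy (N). Indeed, if some $x_j$ has positive weight, the first alternative holds by convenience. Otherwise some $s_i$ has positive weight, the $i$th face is a single point, and we take $J=\{i\}.$

Apply Theorem~\ref{Main} to $X\times\R_{\geqslant0}^r.$ By Fubini's theorem, for almost every $F$ the image is closed for some positive $c_1,\dots,c_r.$ This image is $F(X)+(\R_{\geqslant0}^r\times\{0\}).$ If the infimum $v$ is finite, then $(v,b_2,\dots,b_m)$ lies in the closure of this set, hence in the set. This gives a feasible $x$ with $f_1(x)\leqslant v.$
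\end{proof}

\section{Stability and its failure}\label{Last}

\subsection{Proof of Theorem~\ref{Stable}}
As in \cite{DP}, we pass to the asymptotic cone. We may assume that $X$ contains a point $x^0.$ Let $F^{\rm top}$ be the mapping whose $i$th component is the homogeneous part of $f_i$ of degree $d_i.$ Call a {\em piece} any nonempty set of the form
$$C=\{v\in C_\infty X\ :\ \|v\|_\infty\leqslant1,\ v_j=\sigma\},\qquad1\leqslant j\leqslant n,\ \sigma=\pm1.$$
The pieces are compact and convex. Let $\Omega_1$ be the set of $F$ such that $F^{\rm top}$ has no zero in any piece. Let $\Omega_2$ be the set of $F$ such that $0$ is an $\varepsilon$-stable value of $F^{\rm top}$ on some piece, for some $\varepsilon>0.$ Both sets are open.

If $F$ is bounded along a sequence $x^k\in X$ tending to infinity, then any cluster point of $x^k/\|x^k\|_\infty$ is a zero of $F^{\rm top}$ in a piece. So the members of $\Omega_1$ are proper on $X.$ For $y\in\R^m,$ the mappings
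$$v\mapsto\big(t^{-d_i}(f_i(x^0+tv)-y_i)\big)_{i=1}^m$$
converge to $F^{\rm top}$ uniformly on each piece as $t\to+\infty.$ Since $x^0+C_\infty X\subset X,$ the members of $\Omega_2$ send $X$ onto $\R^m.$ It remains to show that the complement of $\Omega_1\cup\Omega_2$ is $\sigma$-porous.

This complement is the union of the finitely many sets
$$Z_C:=\{F\notin\Omega_2\ :\ 0\in F^{\rm top}(C)\}.$$
Fix a piece $C,$ take $\varphi$ and $C'$ from Lemma~\ref{John}, and put $g_F:=F^{\rm top}\circ\varphi.$ Since $v_j=\sigma$ on $\aff C,$ changing the coefficients of the monomials $x_j^{d_i}$ adds a constant to $g_F.$ So there is a linear isometric embedding $E\colon\R^m\to\PA$ with $g_{F+Ez}=g_F+z.$ By the theorems of Sard and Fubini, the semi-algebraic set
$$\Sigma:=\{F\ :\ 0\text{ is a critical value of }g_F\colon\R^n\to\R^m\}$$
has measure zero. Hence it is $\sigma$-porous.

Let $F\in Z_C\setminus\Sigma.$ Choose $\xi\in C'$ with $g_F(\xi)=0,$ and put $P:=Dg_F(\xi)$ and $\eta:=\nu(P)>0.$ By Lemma~\ref{Cone}, for all small $t>0$ the point $-tP\xi$ is a $(t\eta/2)$-stable value of $g_F$ on $C'.$ Equivalently, $0$ is such a value for $g_{F+tEP\xi}.$ Choose $K$ with $\sup_{C'}\|g_{F'}\|\leqslant K\|F'\|$ for all $F'\in\PA.$ By Lemma~\ref{John}, the ball with center $F+tEP\xi$ and radius $t\eta/(4K)$ lies in $\Omega_2,$ so it misses $Z_C.$ Therefore $Z_C\setminus\Sigma$ is porous. \qed

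\subsection{Proof of Theorem~\ref{Examples}(i)}
Use coordinates $(x,y,z)\in\R\times\R\times\R^3$ and the monomials $x,$ $y,$ $z_j,$ $xz_j$ $(j=1,2,3)$ and $x^3y.$ This support is convenient, and the members of $\PA$ are
$$F(x,y,z)=x(a+Pz)+x^3y\,b+y\,c+Sz,$$
where $a,b,c\in\R^3$ and $P,S$ are $3\times3$ matrices. Let $(q_k)_{k\geqslant1}$ be a dense sequence in $\R^3$ with $\|q_k\|\leqslant k.$ Put $t_k:=2^{12^k},$ and let $X$ be the closed convex hull of the points
$$p_k:=(t_k^3,\,t_k^{-7},\,q_k).$$

\subsubsection*{The image is dense for a residual set of mappings}
Let $O\subset\R^3$ be an open ball with center $o.$ The set $\{F:F(X)\cap O\ne\emptyset\}$ is open. It is also dense. Indeed, if $P$ is invertible, then $q_k\to-P^{-1}a$ along a subsequence, and along it $t_k^{-3}F(p_k)\to0.$ Adding $t_k^{-3}(o-F(p_k))$ to $a$ is thus an arbitrarily small change, after which $p_k$ is mapped to $o.$ Now let $O$ run through a countable base.

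\subsubsection*{The image is not $\R^3$ when $b\ne0$}
On $X$ we have $x\geqslant1,$ $0\leqslant y\leqslant1,$ $\|z\|\leqslant x^{1/3}$ and, for each $k\geqslant2,$
\begin{equation}\label{Pinch}
\|z-q_k\|\leqslant2k\,t_{k-1}^7\,y+2(k+1)\,t_{k+1}^{-3}\,x.
\end{equation}
Indeed, these inequalities define a closed convex set, and they hold at every $p_j.$ For \eqref{Pinch}, use the first term on the right if $j<k$ and the second if $j>k.$

Fix $F$ with $b\ne0$; the constants $K$ now depend only on $F.$ Let $R\geqslant1$ and $k\geqslant2,$ and consider a point of $X$ with $t_k\leqslant x\leqslant t_{k+1}$ and $\|F(x,y,z)\|\leqslant R.$ Then $x^3y\|b\|\leqslant R+Kx^{4/3},$ so
$$y\leqslant xy\leqslant KRx^{-2/3}\leqslant KRt_{k-1}^{-8}.$$
By \eqref{Pinch}, $x\|z-q_k\|\leqslant KRk/t_{k-1}.$ Hence $F(x,y,z)$ lies within distance $KRk/t_{k-1}$ of the affine space $Sq_k+\spn\{a+Pq_k,b\},$ which has dimension at most $2.$ For every $l\geqslant2$ we get
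$$\vol(F(X)\cap\B_R)\leqslant\vol F(X\cap\{x\leqslant t_l\})+KR^3\sum_{k\geqslant l}\frac{k}{t_{k-1}}.$$
The set $X\cap\{x\leqslant t_l\}$ is compact. Dividing by $R^3$ and letting first $R$ and then $l$ tend to infinity, we find that $R^{-3}\vol(F(X)\cap\B_R)\to0.$ Thus $F(X)\ne\R^3.$

The two assertions show that $F(X)$ is dense and not closed for a residual set of $F.$ The second one and Theorem~\ref{Main}(b) show that almost every $F$ is proper on $X.$ \qed

\subsection{Proof of Theorem~\ref{Examples}(ii)}
Let
$$\Lambda:=\{(k,z)\in\R\times\R^2\ :\ k=1,2,\dots,\ z\in k^{-4}\mathbb{Z}^2\cap[-1,1]^2\},$$
and let $X\subset\R^4$ be the closed convex hull of $\{(p,\|p\|^2):p\in\Lambda\}.$ In the coordinates $(x,z,s)\in\R\times\R^2\times\R,$ put
$$r:=s-x^2-\|z\|^2,\qquad G(x,z,s):=x^3z+(x^{30}r,0).$$
At a convex combination $\sum_j\lambda_j(p_j,\|p_j\|^2)$ we have $r=\sum_j\lambda_j\|p_j-(x,z)\|^2.$ Hence on $X,$
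\begin{equation}\label{Variance}
x\geqslant1,\qquad z\in[-1,1]^2,\qquad r\geqslant\dist((x,z),\Lambda)^2.
\end{equation}
Let $T$ be linear and $F:=G+T.$ With $\tau:=T(0,0,1)\in\R^2$ we can write
$$F(x,z,s)=g(x,z)+r\,(x^{30}+\tau_1,\tau_2),$$
where $g(x,z):=x^3z+T(x,z,x^2+\|z\|^2).$ For $x\geqslant1$ and $z\in[-1,1]^2$ we have $\|g\|+\|Dg\|\leqslant Kx^3,$ with $K$ depending only on $T.$

Let $y\in\R^2.$ For large $k,$ the mapping $z\mapsto k^{-3}(y-T(k,z,k^2+\|z\|^2))$ sends $[-1,1]^2$ into itself. At a fixed point $z$ we have $g(k,z)=y.$ Some $p\in\Lambda$ lies within $k^{-4}$ of $(k,z),$ and then $\|g(p)-y\|\leqslant K/k.$ Since $g(p)=F(p,\|p\|^2)\in F(X),$ the image is dense.

It remains to see that $F(X)\ne\R^2.$ Fix a large $R.$ The set
$$Y:=\{t\in\R\ :\ |t|\geqslant R,\ \tau_2t\leqslant0\}$$
has infinite measure. Suppose that $t\in Y$ and $(0,t)=F(x,z,s)$ for a point of $X.$ Since $r\geqslant0,$ we have $|g_2(x,z)|=|t-\tau_2r|\geqslant R,$ so $x$ is large. The equation $r(x^{30}+\tau_1)=-g_1(x,z)$ then gives $r\leqslant Kx^{-27}.$ By \eqref{Variance}, some $p=(k,z')\in\Lambda$ lies within $Kx^{-13}$ of $(x,z).$ Therefore
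$$|t-g_2(p)|\leqslant Kk^{-10}.$$
At most $9k^8$ points of $\Lambda$ have first coordinate $k.$ So the set of $t\in Y$ with $(0,t)\in F(X)$ has measure at most $K\sum_kk^{-2}<\infty,$ and it cannot be all of $Y.$ \qed

\begin{thebibliography}{99}

\bibitem{AT} A.~Auslender and M.~Teboulle, \emph{Asymptotic Cones and Functions in Optimization and Variational Inequalities}, Springer, New York, 2003.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BM1} J.~M.~Borwein and W.~B.~Moors, Stability of closedness of convex cones under linear mappings, \emph{J. Convex Anal.} 16 (2009), 699--705.

\bibitem{BM2} J.~M.~Borwein and W.~B.~Moors, Stability of closedness of convex cones under linear mappings II, \emph{J. Nonlinear Anal. Optim.} 1 (2010), 1--7.

\bibitem{DHP} S.~T.~Dinh, H.~V.~H\`a and T.~S.~Ph\d{a}m, A Frank--Wolfe type theorem for nondegenerate polynomial programs, \emph{Math. Program.} 147 (2014), 519--538.

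\bibitem{DJP} S.~T.~Dinh, Z.~Jelonek and T.~S.~Ph\d{a}m, Stability of closedness of semi-algebraic sets under continuous semi-algebraic mappings, arXiv:2010.04952.

\bibitem{DP} S.~T.~Dinh and T.~S.~Ph\d{a}m, Stability of closedness of closed convex sets under linear mappings, \emph{J. Convex Anal.} 28 (2021), 1281--1291; arXiv:2001.07896.

\bibitem{DPZ} R.~J.~Duffin, E.~L.~Peterson and C.~Zener, \emph{Geometric Programming}, Wiley, New York, 1967.

\bibitem{ElH} B.~El~Hilany, Counting isolated points outside the image of a polynomial map, arXiv:1909.08339.

\bibitem{HW} W.~Hurewicz and H.~Wallman, \emph{Dimension Theory}, Princeton University Press, Princeton, 1941.

\bibitem{John} F.~John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R.~Courant}, Interscience, New York, 1948, 187--204.

\bibitem{Pataki} G.~Pataki, On the closedness of the linear image of a closed convex cone, \emph{Math. Oper. Res.} 32 (2007), 395--412.

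\bibitem{Rado} R.~Rado, A theorem on independence relations, \emph{Quart. J. Math. Oxford} 13 (1942), 83--89.

\bibitem{Robinson} S.~M.~Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, \emph{SIAM J. Numer. Anal.} 13 (1976), 497--513.

\bibitem{Yomdin} Y.~Yomdin, The geometry of critical and near-critical values of differentiable mappings, \emph{Math. Ann.} 264 (1983), 495--515.

\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Mathematics 1834, Springer, Berlin, 2004.

\end{thebibliography}

\end{document}
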